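# MaxRankRL: Exploring with uncalibrated intrinsic rewards through their ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for exploration with intrinsic rewards typically require calibration: once multiplied by a temperature, the bonus must bound the errors of the learned values. We show that the *order* in which the bonus puts state-action pairs is enough. Our algorithm, MaxRankRL, wraps any fitted value iteration learner and a fixed number of finite-precision intrinsic rewards. It applies to episodic MDPs with finitely many actions and returns in $[0,1]$.

Consider any monotone recalibration of the intrinsic rewards that covers the learner's errors along the optimal policy. It is unknown to the agent and may change in every episode. Let $w_n$ be the recalibrated bonus plus the error collected in episode $n$, capped at one. With no tuned parameter, the agent's greedy policies have total suboptimality $\tilde O(1+\mathbb E\sum_n w_n)$. This is the standard guarantee of an optimistic agent that is given a calibrated bonus. With an exploration budget $R\in[1,N]$, the regret during $N$ training episodes is $\tilde O(R+N\,\mathbb E\sum_n w_n^2/R)$. Both bounds are worst-case optimal up to logarithms. We also give a problem that MaxRankRL solves but on which every temperature schedule has linear regret.

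## 1 Introduction

Reinforcement learning (RL) agents often explore by adding an intrinsic reward, such as information gain, ensemble disagreement or prediction error, to the task reward. These signals have no natural unit. Their weight, normalization and functional form must be chosen for each task. Sukhija et al. (2025a) make this balance the subject of MaxInfoRL and propose a rule that adapts the weight automatically. The rule performs well empirically, but their regret bound concerns a different, $\epsilon$-greedy strategy in bandits.

The theory for MDPs assumes the difficulty away. Optimistic methods need confidence widths of the correct magnitude (Jin et al., 2020; Curi et al., 2020; Kakade et al., 2020). The same holds for SOMBRL (Sukhija et al., 2025b), whose analysis uses a temperature derived from a calibrated model, while its experiments use the rule of MaxInfoRL. A learned uncertainty estimate may well tell us which of two predictions is less reliable without telling us how wrong either one is. We ask whether such ordinal information suffices, and what it costs.

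**Contributions**

1. We show that temperature tuning is insufficient. In a bandit, the target-policy rule of MaxInfoRL, in its plain gradient form, keeps the temperature bounded and can suffer linear regret. There is also an MDP with a correctly ranked intrinsic reward on which *every* temperature schedule fails.
2. We propose MaxRankRL, which uses intrinsic rewards only through comparisons. For episodic MDPs with finitely many actions and bounded returns, we bound its performance in terms of every time-varying monotone recalibration at once. No structural assumption is made on the MDP or the learner, whose errors appear in the bound.
3. We determine the worst-case price of not knowing the recalibration, up to logarithms. There is no price for the quality of the learned policy. For regret during training there is a one-parameter trade-off, which MaxRankRL attains.

## 2 Background

### 2.1 Problem Setting

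We study $N$ episodes of an MDP with horizon $H$, an arbitrary state space and a finite action set. No upper bound in Section 3 depends on the number of actions. The step index is part of the state, we write $z=(s,a)$, and all functions are measurable. Rewards are nonnegative, and the total reward from any state is at most $1$. All value functions vanish after step $H$. The Bellman backup is
$$\mathcal TV(z)=\mathbb E[r+V(s')\mid z].$$

Episode $n$ starts from an arbitrary, observed state. We write $J_n(\pi)$ for the value of a Markov policy $\pi$ from that state, $Q^\pi$ for its true action values, and $\pi^*$ for an optimal policy. At the start of the episode the agent holds two objects, which may depend on the past in any way:

- A **backup estimator** $\hat{\mathcal T}_n$. For example, $\hat{\mathcal T}_nV$ may regress $r+V(s')$ on $z$ over the replay buffer.
- **Intrinsic rewards** $I_n^1,\dots,I_n^M$. Each takes values in a finite ordered set, such as the floating-point numbers. When only the order matters, we identify this set with $\{1,\dots,m\}$.

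The agent executes a policy $\pi_n$ and names a policy $\pi_n^0$ that it would deploy. We consider
$$\mathrm{Reg}_N=\mathbb E\sum_{n=1}^N\big[J_n(\pi^*)-J_n(\pi_n)\big],\qquad \mathrm{Eval}_N=\mathbb E\sum_{n=1}^N\big[J_n(\pi^*)-J_n(\pi^0_n)\big].$$
The first is the usual regret. The second is the area above the evaluation curve. It controls sample complexity, since a uniformly drawn $\pi_n^0$ has expected suboptimality $\mathrm{Eval}_N/N$.

### 2.2 Exploration with a calibrated bonus

Suppose that the agent knows a function $g_n$ that bounds its backup errors everywhere. Value iteration with bonus $g_n$ is then optimistic, and the standard argument (e.g., Jin et al., 2020) gives
$$\mathrm{Reg}_N=O\Big(\mathbb E\sum_n\min\Big\{1,\sum_h g_n(z_{n,h})\Big\}\Big).\tag{1}$$
Problem-specific rates follow by bounding this sum for every possible data sequence. We take (1) as the guarantee of a perfectly tuned bonus.

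### 2.3 Tuning the temperature

MaxInfoRL maximizes reward plus $\alpha_1$ times the policy entropy plus $\alpha_2$ times the intrinsic reward. It adapts $\alpha_2$ so that the policy gathers as much information as a slowly moving target policy $\bar\pi$. Write $I(\pi)=\mathbb E_{a\sim\pi}I(a)$. In a bandit, with policies parameterized by their action probabilities, plain gradient steps give
$$\alpha_{2,n+1}=\big[\alpha_{2,n}+\eta\,(I_n(\bar\pi_n)-I_n(\pi_n))\big]_+,\qquad \bar\pi_{n+1}=(1-\tau)\bar\pi_n+\tau\pi_n.\tag{2}$$

**Proposition 2.1.** *Let $\eta>0$ and $\tau\in(0,1]$. If $0\le I_{n+1}\le I_n\le1$ pointwise, then (2) satisfies $\alpha_{2,n}\le\alpha_{2,1}+\eta/\tau$ for every sequence of policies. Consequently, with $\alpha_1=0$ and the Gaussian posterior mean and information gain of Appendix C, $\mathrm{Reg}_N=\Omega(N)$ on every two-armed Bernoulli bandit with distinct means in $(0,1)$.*

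This statement concerns the rule (2). It does not cover the reward normalization and neural policies of the implementation. The next obstruction applies to any rule for choosing temperatures.

**Proposition 2.2.** *For every $N$ there are an MDP with $H=2$, a backup estimator and an intrinsic reward with the following properties.*

1. *A nondecreasing function of the intrinsic reward bounds all backup errors, and the expected sum in (1) is at most $2$ for every agent.*
2. *Every adaptive choice of $\alpha_1,\alpha_2\ge0$ has $\mathrm{Reg}_N\ge N/4$, and its greedy extrinsic policies have $\mathrm{Eval}_N\ge N/4$.*

Both propositions are proved in Appendix C.

## 3 MaxRankRL

### 3.1 Tuning a threshold instead of a temperature

We draw the temperature at random and tune the *set* on which the bonus is paid. Let
$$L=\lceil\log_2(MHN)\rceil,\qquad K=M(L+1),\qquad \Lambda=4K+1.$$
Write $[x]_0^c$ for $x$ clipped to $[0,c]$, and drop the index $n$. The agent uses three kinds of critics, each computed by backward induction.

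- The **extrinsic critic** is $Q^0=[\hat{\mathcal T}V^0]_0^1$ with $V^0=\max_aQ^0$. Its greedy policy is $\pi^0$ and its initial value is $v_0$.
- For a bonus $b$, the **bonus critic** is $Q^b=[\hat{\mathcal T}V^b]_0^\Lambda+b$ with $V^b=\max_aQ^b$. Its greedy policy is $\pi^b$ and its initial value is $v(b)$.
- The **evaluation critic** of $\pi^b$ is $Q=[\hat{\mathcal T}V]_0^1$ with $V(s)=Q(s,\pi^b(s))$. Its initial value is $\hat J(\pi^b)$.

**Algorithm 1 (one episode, with budget $\epsilon\in(0,1]$).**

1. Draw $i\in\{1,\dots,M\}$ and $k,j\in\{0,\dots,L\}$ uniformly and independently. Define
$$b_u(z)=2K\,2^{-k}\,\mathbf 1\{I^i(z)\ge u\}.$$
2. Say that a threshold $u\in\{1,\dots,m\}$ *passes* if $v(b_u)\ge v_0+2^{-j}$. By convention, $0$ passes and $m+1$ fails. Use bisection to find $u$ such that $u$ passes and $u+1$ fails.
3. If $u=0$, execute $\pi^0$.
4. Otherwise let $b=b_u$ and compute the price $c=(v_0-\hat J(\pi^b))_+$. Execute $\pi^b$ with probability $q=\min\{1/2,\epsilon/c\}$, and $\pi^0$ otherwise.

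Bisection finds such a pair even if passing is not monotone in $u$. An episode requires $O(\log m)$ critic fits. Relabeling the values of an intrinsic reward by a strictly increasing map leaves the algorithm unchanged. The budget $\epsilon$ is the estimated return that the agent is willing to give up per episode.

### 3.2 Guarantees

Let $e_n(z)$ be the largest value of $|\hat{\mathcal T}_nV(z)-\mathcal TV(z)|$ over the finitely many value functions above, for all $i,k,u$. A **recalibration** is a sequence
$$g_n(z)=\sum_{i=1}^Mg_{n,i}\big(I_n^i(z)\big),\qquad g_{n,i}:\{1,\dots,m\}\to[0,\infty]\text{ nondecreasing},$$
together with numbers
$$\zeta_n\ \ge\ \mathbb E_{\pi^*}\sum_h\big(e_n(z_h)-g_n(z_h)\big)_+.\tag{3}$$
Both may depend on the true MDP and on everything observed up to the start of episode $n$. The agent never sees them. Recalibrations include all temperature schedules, rescalings, clipping rules, exponents and nonnegative weightings of the $M$ signals. The slack $\zeta_n$ pays for errors that remain uncovered along the optimal policy.

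Define the width of episode $n$ and three totals:
$$w_n=\Big(\min\Big\{1,\sum_h(g_n+e_n)(z_{n,h})\Big\}-\zeta_n\Big)_+,$$
$$W_1=\mathbb E\sum_nw_n,\qquad W_2=\mathbb E\sum_nw_n^2,\qquad Z=\mathbb E\sum_n\zeta_n.$$

**Theorem 3.1 (Ranking suffices).** *There is an absolute constant $C$ such that, in the setting of Section 2.1, the following hold for every recalibration.*

*(i) With $\epsilon=1$,*
$$\mathrm{Eval}_N\le C\,(1+KZ+K^3W_1).$$

*(ii) With any $\epsilon\in(0,1]$,*
$$\mathrm{Reg}_N\le C\,\big(1+KZ+N\epsilon+K^4W_2/\epsilon\big).$$

If $e_n\le g_n$, we may take $Z=0$. Part (i) then has the form (1), up to the factor $K^3$, and involves no tuned parameter. In part (ii), the default $\epsilon=N^{-1/2}$ gives $\tilde O((1+W_2)\sqrt N)$. If a bound $W_2\le\bar W\le N$ is known, then $\epsilon=\sqrt{\bar W/N}$ gives $\tilde O(1+\sqrt{N\bar W})$, as (1) does by Cauchy–Schwarz. Here and below, $\tilde O$ hides logarithms and powers of $M$.

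The proof is in Appendix A. Its idea is that a monotone function is approximately a sum of logarithmically many step functions. One of these steps, amplified by $2K$, already outweighs all covered errors along the optimal policy. Hence, if $v_0$ is too low, then for one draw of $(i,k,j)$ the bisection must stop at a threshold where $b\le2Kg$. The resulting policy promises more than $v_0$. This is possible only if it encounters a large width, and the higher its price, the larger that width must be. The latter fact compensates for the small probability with which expensive policies are executed.

## 4 Consequences

**Does MaxRankRL recover the rates of tuned algorithms?** The following corollary takes the usual ingredients of an optimistic analysis and replaces calibration by a condition on the ranking.

**Corollary 4.1.** *Suppose that there are constants $\beta,\Gamma\ge1$ and functions $\sigma_n\ge0$, determined at the start of episode $n$, such that:*

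- *(a) with probability at least $1-1/N$, $e_n\le\beta\sigma_n$ for all $n$;*
- *(b) $\sum_n\min\{1,\sum_h\sigma_n(z_{n,h})^2\}\le\Gamma$ always;*
- *(c) in each episode, some intrinsic reward $I$ satisfies $\sigma_n(z)\le2\sigma_n(z')+1/(HN)$ whenever $I(z)\le I(z')$.*

*Then $\mathrm{Eval}_N=\tilde O(\beta\sqrt{H\Gamma N})$ for $\epsilon=1$, and $\mathrm{Reg}_N=\tilde O(N\epsilon+\beta^2H\Gamma/\epsilon)$ for every $\epsilon\in(0,1]$.*

The other $M-1$ signals may be arbitrary. The corollary and the next two applications are proved in Appendix B.

Consider the dynamics $s'=f^*(z)+w$ studied by Sukhija et al. (2025a,b). Assume known rewards and $w\sim\mathcal N(0,\varsigma^2\mathrm{Id})$ with known $\varsigma$. Let the $d_s$ coordinates of $f^*$ have RKHS norm at most $B$, and compute backups from the Gaussian process mean. Let the intrinsic reward be any strictly increasing function of the posterior variance, such as the information gain, stored precisely enough for (c). Then
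$$\mathrm{Eval}_N=\tilde O\Big((B+\sqrt{\Gamma_{NH}})\sqrt{d_sH\,\Gamma_{NH}N}\Big),\tag{4}$$
where $\Gamma_{NH}\ge1$ bounds the maximum information gain from $NH$ points. This has the order $\Gamma\sqrt N$ that Kakade et al. (2020) obtain for regret with known confidence sets. Our agent needs neither $B$ nor the function that links the intrinsic reward to the variance.

**Does it work with model-free critics?** Consider a $d$-dimensional linear MDP with ridge-regression critics stored in finite precision. Let the intrinsic reward be any strictly increasing function of the rounded elliptical width. Then $\mathrm{Eval}_N=\tilde O(\sqrt{d^3H^2N})$. In our normalization, this is the rate of LSVI-UCB with its tuned bonus (Jin et al., 2020).

**Can the bounds be improved, or the budget removed?** Neither is possible in general, even for agents that use the numerical values of the intrinsic reward.

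**Theorem 4.2.** *Let $N\ge4$, $1\le d\le N$ and $\Delta\in(0,1/4]$. There are problems $P_0,\dots,P_d$ with $H=1$ that share a backup estimator and use the Gaussian information gain as intrinsic reward. For every agent, they admit recalibrations with $Z=0$ such that $W_2\le1$ in $P_0$ and $W_2=O(d\log^2N)$ in the others. Moreover:*

*(i) If $\Delta=\frac14\sqrt{d/N}$, every agent has $\mathrm{Eval}_N\ge\sqrt{dN}/44$ on one of these problems.*

*(ii) If $R\ge d$ and $\Delta=d/(16R)$, every agent with $\mathrm{Reg}_N\le R$ on $P_0$ has*
$$\mathrm{Reg}_N\ge \frac{Nd}{200R}-R$$
*on some $P_j$.*

Since $W_1\le\sqrt{NW_2}$, part (i) matches Theorem 3.1(i). Part (ii) matches Theorem 3.1(ii) with $R=N\epsilon$. An agent that loses at most $R$ when its critic is already correct must pay order $NW_2/R$ elsewhere, up to logarithms, whenever this term dominates. The proof is in Appendix C.

## 5 Related Works

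**Balancing intrinsic and extrinsic rewards.** The closest works are MaxInfoRL and SOMBRL (Sukhija et al., 2025a,b). The latter proves $O(\Gamma^{3/2}\sqrt N)$ regret for a calibrated temperature. Chen et al. (2022) adapt the weight through a constraint that allows no loss in extrinsic return, and our budget can be read as a slack in such a constraint. Badia et al. (2020) train a family of temperatures and select among them with a bandit. The fact that a bounded multiple of an inverse-count bonus can stop exploring too early is due to Kolter and Ng (2009). Proposition 2.1 adds that rule (2) cannot leave this regime.

**Adapting to unknown confidence widths.** Berkenkamp et al. (2019) gradually enlarge the function class in Gaussian process bandits. Model selection methods compete with a finite list of base learners, for example a grid of confidence multipliers (Agarwal et al., 2017; Pacchiano et al., 2020). They exhibit a quadratic trade-off like the one in Theorem 3.1(ii), at a cost polynomial in the length of the list. Time-varying monotone maps do not form a short list, and Proposition 2.2 shows that temperatures cannot stand in for them. Our lower bound adapts the Pareto-frontier argument of Lattimore (2015).

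**Algorithmic ingredients.** Indicator bonuses come from R-max (Brafman and Tennenholtz, 2002) and PC-PG (Agarwal et al., 2020), where confidence bounds determine the threshold. Executing a decision with probability inversely proportional to its estimated gap is due to Abe and Long (1999), and was extended to RL by Foster et al. (2021). Random confidence multipliers appear in Vaswani et al. (2020). To our knowledge, the threshold search and the guarantee against all monotone recalibrations are new.

## 6 Conclusion

In episodic MDPs with finitely many actions, an intrinsic reward that ranks the critic's errors supports the same sample-complexity guarantee as a calibrated bonus, up to logarithms. For regret, one choice remains: how much return to spend on exploration. No algorithm can avoid this choice.

The result has limitations. We match the *guarantee* (1), with widths measured on our own trajectories, and not the realized performance of a lucky tuning. The bound can be vacuous if every signal permanently ranks easily reached distractions above the relevant errors. We also assume exact maximization over actions, have not optimized the logarithmic factors, and report no experiments.

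## A Proof of Theorem 3.1

Fix an episode, condition on everything determined at its start, and drop the index $n$. We write $\mathbb E_\pi$ for expectation over a trajectory of $\pi$ in the true MDP. We write $\mathbb E$ for expectation over the algorithm's draws and the executed trajectory. Abbreviate $g_i(z)=g_i(I^i(z))$, and set
$$\mathcal E(\pi)=\mathbb E_\pi\min\Big\{1,\sum_he(z_h)\Big\},\qquad X(\pi)=\mathbb E_\pi\min\Big\{1,\sum_h(g+e)(z_h)\Big\}.$$
Then
$$\mathcal E(\pi)\le X(\pi)\le\zeta+\mathbb E_\pi w.\tag{5}$$

**Lemma A.1.** *Let $A>0$ and $x\ge0$. Suppose that a function $D\le A$ vanishes after step $H$ and satisfies $D(z_h)\le x(z_h)+\mathbb E_\pi[D(z_{h+1})_+\mid z_h]$. Then*
$$\mathbb E_\pi D(z_1)\le2\,\mathbb E_\pi\min\Big\{A,\sum_hx(z_h)\Big\}.$$

*Proof.* The right side of the recursion is nonnegative, so the recursion also holds for $D_+$. Let $\tau$ be the first $h$ with $\sum_{l\le h}x(z_l)\ge A$, or $H+1$ if there is none. Unrolling until $\tau$ gives
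$$\mathbb E_\pi D(z_1)_+\le\mathbb E_\pi\Big[\sum_{h<\tau}x(z_h)+A\mathbf 1\{\tau\le H\}\Big].$$
Each of the two terms is at most $\min\{A,\sum_hx(z_h)\}$. ∎

**Lemma A.2.** *For every Markov policy $\pi$ and every bonus $b$ of Algorithm 1:*

1. *$J(\pi)-v_0\le2\mathcal E(\pi)$.*
2. *$v_0-J(\pi^0)\le2\mathcal E(\pi^0)$ and $|\hat J(\pi^b)-J(\pi^b)|\le2\mathcal E(\pi^b)$.*
3. *If $b\le\Lambda g$, then $v(b)-J(\pi^b)\le4\Lambda X(\pi^b)$.*

*Proof.* All value functions are nonnegative, so $\mathcal TV\ge0$. For either clipping level $A\in\{1,\Lambda\}$, it follows that
$$\min\{A,\mathcal TV-e\}\le[\hat{\mathcal T}V]_0^A\le\mathcal TV+e.\tag{6}$$

For item 1, take $D=Q^\pi-Q^0\le1$. If the minimum in (6) equals $1$, then $D\le0$. Otherwise $D(z_h)\le e(z_h)+\mathbb E_\pi[D(z_{h+1})\mid z_h]$, because $V^0(s)\ge Q^0(s,a)$ for all $a$. Lemma A.1 applies with $x=e$. The same argument bounds $J(\pi^b)-\hat J(\pi^b)$.

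For the other inequalities, let $D$ be the critic minus the true action value of its policy, and use the upper bound in (6). For item 2, Lemma A.1 applies with $A=1$ and $x=e$. For item 3, it applies with $A=2\Lambda\ge\Lambda+2K$ and $x=b+e\le\Lambda(g+e)$. ∎

The next lemma shows that a single step function makes the critic optimistic at the initial state, although it need not bound the errors pointwise.

**Lemma A.3.** *Suppose that $J(\pi^*)-v_0>2\zeta+2/N$. Then there are $i$, $k$ and $u^*\in\{1,\dots,m\}$ with $g_i(u^*)\ge2^{-k}$ such that, for this $i$ and $k$,*
$$v(b_u)\ge J(\pi^*)-\zeta-2/N\qquad\text{for all }1\le u\le u^*.$$

*Proof.* **Choosing the step.** Follow $\pi^*$. Let $\tau$ be the first $h$ with $\sum_{l\le h}g(z_l)\ge1$, or $H+1$ if there is none. Define
$$Y=\min\Big\{1,\sum_{h\le H}g(z_h)\Big\},\qquad \nu_{ik}=\#\{h\le\tau\wedge H:\ g_i(z_h)\ge2^{-k}\}.$$
The steps before $\tau$ contribute less than $1$ to $\sum_h g(z_h)$. Therefore
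$$2^{-k}\nu_{ik}\le2.\tag{7}$$
Every $y\in[0,\infty]$ satisfies $\min\{1,y\}\le2^{-L}+\sum_{k=0}^L2^{-k}\mathbf 1\{y\ge2^{-k}\}$. Since $MH2^{-L}\le1/N$, this gives
$$Y\le\sum_{h\le\tau\wedge H}\sum_i\min\{1,g_i(z_h)\}\le\frac1N+\sum_{i,k}2^{-k}\nu_{ik}.$$
There are $K$ pairs $(i,k)$, so one of them satisfies
$$K2^{-k}\,\mathbb E_{\pi^*}\nu_{ik}\ge\mathbb E_{\pi^*}Y-1/N.\tag{8}$$

By Lemma A.2 and (3), $J(\pi^*)-v_0\le2\mathbb E_{\pi^*}Y+2\zeta$. The hypothesis thus makes the right side of (8) positive. Hence there is a smallest $u^*$ with $g_i(u^*)\ge2^{-k}$.

Fix $1\le u\le u^*$, and write $b=b_u$ and $b^*=b_{u^*}\le b$. Monotonicity of $g_i$ and (7) give
$$\sum_{h\le\tau\wedge H}b^*(z_h)=2K2^{-k}\nu_{ik}\le4K.\tag{9}$$

**Bounding the critic from below.** For $h\le\tau$, let
$$D_h=Q^b(z_h)-Q^{\pi^*}(z_h),\qquad F_h=\sum_{l=h}^{\tau\wedge H}b^*(z_l)-\sum_{l=h}^{\tau-1}e(z_l)-\mathbf 1\{\tau\le H\}.$$
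We claim that $D_h\ge\mathbb E_{\pi^*}[F_h\mid z_1,\dots,z_h]$ on $\{h\le\tau\}$. Both sides vanish for $h=H+1$. For $h\le H$, backward induction has three cases.

- If $h=\tau$, then $Q^b\ge b^*$ and $Q^{\pi^*}\le1$ give $D_h\ge b^*(z_h)-1=F_h$.
- If $h<\tau$ and the minimum in (6) equals $\Lambda$, then $D_h\ge\Lambda-1=4K\ge F_h$ by (9).
- Otherwise, (6) and $V^b(s)\ge Q^b(s,a)$ give $D_h\ge b^*(z_h)-e(z_h)+\mathbb E_{\pi^*}[D_{h+1}\mid z_1,\dots,z_h]$, and the induction hypothesis applies.

Both $\sum_{h<\tau}g(z_h)$ and $\mathbf 1\{\tau\le H\}$ are at most $Y$. The claim for $h=1$, together with (3), (8) and (9), now yields
$$v(b)-J(\pi^*)\ge\mathbb E_{\pi^*}F_1\ge2\big(\mathbb E_{\pi^*}Y-1/N\big)-2\mathbb E_{\pi^*}Y-\zeta.\qquad∎$$

*Proof of Theorem 3.1.* Let $\delta=J(\pi^*)-v_0\le1$, and suppose first that
$$\delta>40\Lambda\zeta+8/N.\tag{10}$$
Take $i,k,u^*$ from Lemma A.3. Choose $j$ with $\delta/4<2^{-j}\le\delta/2$. Since $\delta/4>2/N>2^{-L}$, we have $j\le L$. The algorithm draws this triple $(i,k,j)$ with probability at least $K^{-2}$.

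For this triple, every $u\le u^*$ passes, because $v(b_u)-v_0\ge\delta-\zeta-2/N\ge\delta/2$. The bisection therefore returns a passing threshold $u\ge u^*\ge1$. On $\{I^i\ge u\}$ we have $g\ge2^{-k}$, so the selected bonus satisfies $b\le2Kg\le\Lambda g$. Lemma A.2 gives
$$2^{-j}\le v(b)-v_0\le(4\Lambda+2)X(\pi^b),$$
$$v_0-\hat J(\pi^b)\le v(b)-\hat J(\pi^b)\le(4\Lambda+2)X(\pi^b).$$
Thus $G=\max\{2^{-j},c\}$ satisfies $\delta/4<G\le5\Lambda X(\pi^b)$. By (10), $\zeta\le G/(10\Lambda)$. Using (5) and $\Lambda\le5K$, we obtain
$$\mathbb E_{\pi^b}w\ge\frac G{10\Lambda}\ge\frac G{50K}.\tag{11}$$

**Part (i).** Since $c\le1=\epsilon$, we have $q=1/2$. Hence (11) gives $\mathbb Ew\ge G/(100K^3)$. Whether or not (10) holds, it follows that
$$\delta\le200K\zeta+8/N+400K^3\,\mathbb Ew.$$
The policy $\pi^0$ is executed with probability at least $1/2$. Lemma A.2 and (5) therefore give $v_0-J(\pi^0)\le2\zeta+4\mathbb Ew$. Adding the two bounds and summing over episodes,
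$$\mathrm{Eval}_N\le8+202KZ+404K^3W_1.$$

**Part (ii).** If $G\ge2\epsilon$, then $q\ge\epsilon/G$. By (11) and Jensen's inequality,
$$\mathbb Ew^2\ge\frac1{K^2}\cdot\frac\epsilon G\cdot\frac{G^2}{2500K^2}=\frac{\epsilon G}{2500K^4}.$$
If $G<2\epsilon$, then $\delta<8\epsilon$. In all cases, including the one where (10) fails,
$$\delta\le200K\zeta+8/N+8\epsilon+10^4K^4\,\mathbb Ew^2/\epsilon.$$

For every draw of $(i,k,j)$ that yields a bonus $b$, Lemma A.2 gives $v_0-J(\pi^b)\le c+2X(\pi^b)$, and $qc\le\epsilon$. It also gives $v_0-J(\pi^0)\le2X(\pi^0)$. The executed policy $\pi$ thus satisfies
$$v_0-\mathbb EJ(\pi)\le\epsilon+2\zeta+2\mathbb Ew\le2\epsilon+2\zeta+\mathbb Ew^2/\epsilon.$$
Adding and summing over episodes,
$$\mathrm{Reg}_N\le8+202KZ+10N\epsilon+(10^4K^4+1)W_2/\epsilon.\qquad∎$$

## B Proof of Corollary 4.1 and Applications

*Proof of Corollary 4.1.* For the signal $I$ in (c), use the nondecreasing map $u\mapsto\sup\{e_n(z):I(z)\le u\}$, with $\sup\emptyset=0$. Use the zero map for the other signals. Then $e_n\le g_n$, so we may take $\zeta_n=0$.

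On the event in (a), condition (c) gives $g_n+e_n\le3\beta\sigma_n+\beta/(HN)$. By Cauchy–Schwarz,
$$w_n^2\le18\beta^2H\min\Big\{1,\sum_h\sigma_n(z_{n,h})^2\Big\}+\frac{2\beta^2}{N^2}.$$
The complementary event contributes at most $1$ to $W_2$. Hence $W_2\le21\beta^2H\Gamma$. Apply Theorem 3.1 with $W_1\le\sqrt{NW_2}$. ∎

Both applications use the following result.

**Lemma B.1** (Abbasi-Yadkori, 2012, Theorem 3.11). *Let $f$ have RKHS norm at most $B$, and let it be observed at predictable inputs with conditionally $\varsigma$-sub-Gaussian noise. Let $\mu_t$, $\mathrm{sd}_t$ and $\mathbf K_t$ be the posterior mean, posterior standard deviation and kernel matrix, with ridge parameter $\lambda$. With probability at least $1-p$, for all $t$ and $z$,*
$$|\mu_t(z)-f(z)|\le\Big(B+\frac\varsigma{\sqrt\lambda}\sqrt{\log\det(\mathrm{Id}+\mathbf K_t/\lambda)+2\log(1/p)}\Big)\,\mathrm{sd}_t(z).$$

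**RKHS dynamics.** Take $\lambda=\varsigma^2$, $\sigma_n=\mathrm{sd}_n/\varsigma$ and $\hat{\mathcal T}_nV(z)=r(z)+\mathbb E_wV(\mu_n(z)+w)$. All value functions lie in $[0,2\Lambda]$. The estimated and true next-state laws are within $\|\mu_n(z)-f^*(z)\|/(2\varsigma)$ in total variation. Applying Lemma B.1 to each coordinate gives (a) with
$$\beta=\Lambda\sqrt{d_s}\Big(B+\sqrt{2\Gamma_{NH}+2\log(d_sN)}\Big).$$
Episode $n$ increases $\log\det(\mathrm{Id}+\mathbf K/\varsigma^2)$ by at least $\log(1+\sum_h\sigma_n(z_{n,h})^2)$, and the final value is at most $2\Gamma_{NH}$. Since $\min\{1,y\}\le2\log(1+y)$, condition (b) holds with $\Gamma=4\Gamma_{NH}$. This proves (4).

**Linear MDPs.** Here $\|\phi\|\le1$, and at each step $\mathcal TV=\langle\phi,\theta_V\rangle$ with $\|\theta_V\|\le\sqrt d(1+\|V\|_\infty)$. Run a separate ridge regression at each step, with $\lambda=1$ and regularized Gram matrix $\Sigma$. Put $\sigma_n^2=\phi^\top\Sigma^{-1}\phi$.

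Round the regression weights and $\Sigma^{-1}$ entrywise to multiples of $1/(10dN)$, and call the rounded matrix $P$. Let the single intrinsic reward be any strictly increasing function of
$$\ell(z)=\Big\lceil\log_2\max\big\{\phi(z)^\top P\phi(z),\ (2HN)^{-2}\big\}\Big\rceil.$$
Since $\Sigma\preceq N\,\mathrm{Id}$, we have $0.9\sigma_n^2\le\phi^\top P\phi\le1.1\sigma_n^2$, which gives (c). Rounding the weights changes a prediction by at most $\sigma_n$. The determinant argument, applied to each step, gives (b) with $\Gamma=2dH\log(1+N)$.

With fixed tie-breaking, each value function at a given step is determined by at most two rounded weight vectors, one matrix $P$, an index $k$ and a threshold on $\ell$. The weights have norm $O(\Lambda N)$. These functions thus lie in a fixed class of log-cardinality $\tilde O(d^2)$. Lemma B.1 and a union bound over this class and the steps give (a) with $\beta=\tilde O(d)$. Corollary 4.1 then yields $\mathrm{Eval}_N=\tilde O(\sqrt{d^3H^2N})$.

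## C Proofs of the Lower Bounds

For an arm that has been played $t$ times, we use the Gaussian model with prior $\mathcal N(\frac12,1)$ and unit noise. Its posterior mean is $(\frac12+\text{sum of rewards})/(1+t)$. Its information gain, in the normalization of MaxInfoRL, is $\log(1+\frac1{1+t})$.

*Proof of Proposition 2.1.* By linearity in the policy and $I_{n+1}\le I_n$,
$$\tau\big(I_n(\bar\pi_n)-I_n(\pi_n)\big)=I_n(\bar\pi_n)-I_n(\bar\pi_{n+1})\le I_n(\bar\pi_n)-I_{n+1}(\bar\pi_{n+1}).$$
The unprojected increments in (2) therefore sum to at most $\eta/\tau$ over any interval. Apply this from the last time the temperature was zero, or from the start if there is no such time. We get $\alpha_{2,n}\le\bar\alpha:=\alpha_{2,1}+\eta/\tau$.

With $\alpha_1=0$, the agent plays a maximizer of the posterior mean plus $\alpha_{2,n}I_n$. Draw the reward sequence of each arm in advance. The posterior means of the worse arm are positive and converge to a positive limit. So for some $\gamma>0$, they all exceed $\gamma$ with probability at least $1/2$.

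Choose $t_0$ with $(\frac12+\bar\alpha)/(1+t_0)<\gamma$. Independently and with positive probability, the first $t_0$ rewards of the better arm are zero. On the intersection of these events, the better arm is played at most $t_0$ times. The probability of the intersection does not depend on $N$, so the regret is linear. ∎

*Proof of Proposition 2.2.* The initial state has three kinds of actions:

- *stay*, with reward $1/2$;
- *try*, with reward $1$;
- $2N$ copies of *wander*, with reward $0$.

Each *wander* action leads to a state $x$ with probability $1/N$. All other transitions lead to an ordinary state. The second step has one action and no reward.

The backup estimator is exact, except that it omits the reward of *try* until that action has been played. The intrinsic reward equals $2N$ at $x$, equals $1$ at *try* until it has been played, and is zero otherwise. The function $g=\mathbf 1\{I\ge1\}$ bounds all errors. For every agent, the expected sum in (1) is at most $1+N\cdot\frac1N=2$.

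Until *try* is played, the three kinds of actions have estimated total values $1/2$, $\alpha_2$ and $2\alpha_2$. So *try* is never a maximizer, and any Boltzmann policy plays it with probability at most $1/(2N+1)$. With probability at least $1/2$, it is never played. On that event, both the executed action and the greedy extrinsic action lose at least $1/2$ in every episode. ∎

*Proof of Theorem 4.2.* Take Bernoulli arms $0,\dots,d$. In $P_0$, arm $0$ has mean $1/2$ and the others have mean $1/2-\Delta$. Problem $P_j$ raises the mean of arm $j$ to $1/2+\Delta$.

Let $c_t=\sqrt{2\log N/t}$. For an arm played $t\ge1$ times, the estimator returns its empirical mean if this differs from its mean under $P_0$ by more than $c_t$. In all other cases it returns the mean under $P_0$.

Use the recalibration $g_n(u)=\max\{e_n(a):I_n(a)\le u\}$ with $\zeta_n=0$. By Hoeffding's inequality, all empirical means are within $c_t$ of the truth, except with probability $4/N^2$. This exceptional event contributes at most $1$ to $W_2$.

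Outside it, all errors vanish in $P_0$. In $P_j$, an arm played $t$ times has error at most $\min\{1,2c_t\}$, where $c_0=\infty$. The information gain is strictly decreasing in $t$, so $g_n$ obeys the same bound. Hence
$$W_2\le1+(d+1)\Big(1+\sum_{t=1}^N16c_t^2\Big)=O(d\log^2N).$$

Let $T_j$ be the number of plays of arm $j$. We use the divergence decomposition and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). They give, for every event $A$,
$$\mathrm{KL}(P_0\|P_j)\le16\Delta^2\,\mathbb E_0T_j,\qquad P_0(A)+P_j(A^c)\ge\tfrac12e^{-\mathrm{KL}(P_0\|P_j)}.$$

For (i), choose $j\ge1$ with $\mathbb E_0T_j\le N/d$, so that the divergence is at most $1$. Let $A$ be the event that the deployment policy of a uniformly random episode selects $j$. The values of $\mathrm{Eval}_N$ on $P_0$ and $P_j$ then sum to at least $N\Delta/(2e)$. One of them is at least $\sqrt{dN}/(16e)\ge\sqrt{dN}/44$.

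For (ii), the regret bound on $P_0$ provides $j\ge1$ with $\mathbb E_0T_j\le R/(\Delta d)$. The divergence is again at most $1$. With $A=\{T_j\ge N/2\}$, the regrets on $P_0$ and $P_j$ sum to at least $N\Delta/(4e)\ge Nd/(200R)$. Subtracting the regret on $P_0$ completes the proof. ∎
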